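# When does it pay to estimate a known link function?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhu and Feng (2010) proposed to estimate the link of a generalized linear model even though it is known, in order to improve on maximum likelihood. In fixed dimension this cannot lower the limiting variance. We show that it does lower the risk once the dimension $p$ exceeds an explicit multiple of $\sqrt n$, provided that the link is fitted to leave-one-out indices. For canonical models with bounded variance and Gaussian predictors, we expand the excess over the exact minimax risk for the direction, uniformly in $p$ up to a small multiple of $n$. The excess is proportional to the squared distance between the working link and an Ornstein–Uhlenbeck smoothing of the true link. Leave-one-out fitting moves the link towards this target, and in-sample fitting moves it equally far the other way. For $\sqrt n\ll p\ll n$ and a rich enough family of links, the excess risks of in-sample fitting, maximum likelihood and leave-one-out fitting are in the limiting ratio $4:1:0$. The gain persists when the norm of the parameter is unknown.

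## 1 Introduction

Maximum likelihood is the benchmark for parametric regression. In fixed dimension, an asymptotically normal estimator can improve on its limiting variance only on a null set of parameters (Bahadur 1964). Estimating a known nuisance parameter can improve an inefficient estimator (Pierce 1982), but it seems to offer nothing to an efficient one.

Consider a canonical generalized linear model (GLM). Given $X\sim N(0,\mathrm{Id}_p)$, the response $Y$ has density
$$\exp\{yz-b(z)\},\qquad z=\beta^TX,\tag{1.1}$$
with respect to a fixed measure. Its mean is $g(z)$, where $g=b'$ will be called the link. We observe $n$ independent copies $(x_i,y_i)$ and estimate the direction $\gamma=\beta/|\beta|$.

Zhu and Feng (2010) suggested treating $g$ as a pseudo-nuisance parameter and replacing it by a fitted curve in the estimating equation for $\gamma$. They asserted a limiting variance below the information bound. That assertion is incorrect, for a reason given in Section 2.1. Their motivation, however, contains a true observation: the regression of $Y$ on an *estimated* index is not $g$. We ask whether, and from what dimension on, this makes an estimated link better than the true one.

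We find a sharp threshold. Fitting the link costs the equivalent of a fixed number of observations, whereas using the true link wastes a number proportional to $p^2/n$. A link fitted to leave-one-out indices recovers this waste, and so beats maximum likelihood when $p^2/n$ passes an explicit constant. A link fitted in sample, as originally proposed, multiplies the waste by up to four.

Earlier work treats the two ends of our range of dimensions. For fixed $p$, an unknown link costs nothing to first order under a linearity condition on the predictors (Shao, Cook and Weisberg 2010). For $p$ proportional to $n$, limiting risks are known for maximum likelihood (Sur and Candès 2019) and Bayes estimators (Barbier et al. 2019; see also Sáenz and Sur 2026). In that regime, losses computed from the true model can outperform the likelihood (Bean et al. 2013; Advani and Ganguli 2016; Aubin et al. 2020; Taheri, Pedarsani and Thrampoulidis 2020). The idea that the best loss is a smoothed likelihood belongs to this literature, and our target link can be guessed by formally expanding the loss of Advani and Ganguli. Those results concern first-order limits. At the threshold $p\asymp\sqrt n$, the risks compared here differ only by a relative amount of order $1/n$.

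The closest work on link estimation is that of Sawaya, Uematsu and Imaizumi (2024). They estimate an unknown link in the proportional regime, and use deconvolution to remove the blur caused by the estimated index. In our setting the blur is the source of the gain. Regression on cross-validated indices is itself an established device for calibration and testing (van Houwelingen and le Cessie 1990; Tibshirani and Efron 2002). To our knowledge, the excess risk formula, the threshold and the factor four are new.

Section 2 gives the motivation and Section 3 the procedures. Section 4 states the results and Section 5 discusses their scope. Conditions and proofs are in Section 6, the Appendix.

## 2 Motivation

### 2.1 A brief review of the plug-in proposal

Take unit error variance, and let $J$ be the Jacobian of a chart of the sphere. Zhu and Feng obtain the covariance $V^{-1}QV^{-1}$, where
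$$V=E\{g'^2J^TXX^TJ\},\qquad Q=E\{g'^2J^T\mathrm{Cov}(X|\gamma^TX)J\}\le V.$$
In the term $R_3$ of their Lemma 6.5, the fitted curve is differentiated only in its argument. But the curve itself also changes with the direction. The full derivative of the population curve is $g'J^T\{x-E(X|\gamma^Tx)\}$, so the outer factors should be $Q^{-1}$. This gives $Q^{-1}\ge V^{-1}$, the usual single-index covariance (Härdle, Hall and Ichimura 1993).

For Gaussian predictors $Q=V$, so the comparison is decided by smaller terms.

### 2.2 The link seen along an estimated direction

Replacing $Y$ by $|\beta|Y$ and $b(z)$ by $b(|\beta|z)$, we assume that $\beta=\gamma$ lies on the unit sphere $S$. For $Z\sim N(0,1)$, write $\langle f,h\rangle=Ef(Z)h(Z)$ and $\|f\|^2=\langle f,f\rangle$. The Ornstein–Uhlenbeck operator $Lf=f''-zf'$ satisfies $\langle Lf,h\rangle=-\langle f',h'\rangle$. Put
$$I=Eg'(Z),\qquad d=p-1,\qquad \kappa=\frac dn,\qquad \nu=\frac{d^2}{n},\qquad \tau=\frac{\kappa}{I}.$$
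Thus $\tau$ is the trace of the inverse Fisher information for $\gamma$.

The rest of this subsection is heuristic. For a fixed $\eta\in S$ with $\eta^T\gamma=c$ close to one,
$$E(Y|\eta^TX=z)=Eg\big(cz+\sqrt{1-c^2}\,Z\big)\approx g(z)+(1-c)Lg(z).$$
An efficient estimator has $1-c\approx\tau/2$. Along its direction, a new observation therefore follows the link
$$g_*=g+\tfrac{\tau}{2}Lg.\tag{2.1}$$
The correction has size $p/n$, and the noise in a fitted link has size $n^{-1/2}$. The two balance at $p\asymp\sqrt n$. It remains to show that $g_*$, which is the right link for prediction, is also the best link for estimating $\gamma$.

## 3 Estimation procedures

Let $P_\eta=\mathrm{Id}-\eta\eta^T$ and $T=n^{-1}\sum_i y_ix_i$. For a working link $G$, let $\hat\gamma_G$ be the solution of
$$\sum_{i=1}^n\{y_i-G(\eta^Tx_i)\}P_\eta x_i=0,\qquad \eta\in S,\quad \eta^TT>0.\tag{3.1}$$
This is the equation of Zhu and Feng for a canonical model, without trimming. Let $\hat\gamma$ be the maximum likelihood estimator over $S$. Whenever a step of a procedure has no solution or several, the procedure returns the first predictor in its sample, normalized.

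We use a series smoother. Fix a space $\mathcal V$ of functions with orthonormal basis $\phi=(\phi_1,\dots,\phi_K)^T$, and let $\Pi$ be the orthogonal projection onto it. To *fit the link at* $t_1,\dots,t_n$ is to minimize $\sum_i\{y_i-G(t_i)\}^2$ over $G=g+\lambda^T\phi$.

**Procedure 1** (in sample).

*Step 1.* For each $\eta\in S$, fit the link at the points $\eta^Tx_i$. Call the coefficient $\hat\lambda(\eta)$.

*Step 2.* Let $\hat\gamma_1$ solve (3.1) with $G=g+\hat\lambda(\eta)^T\phi$.

**Procedure 2** (leave one out).

*Step 1.* Compute the maximum likelihood estimator $\hat\gamma_{-i}$ without observation $i$, and put $\tilde z_i=\hat\gamma_{-i}^Tx_i$.

*Step 2.* Fit the link $G$ at the points $\tilde z_i$, and let $\hat\gamma_2=\hat\gamma_G$.

These two procedures use $|\beta|$ through the normalization of $g$. The next one does not, since its output is unchanged by the rescaling in Section 2.2.

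**Procedure 3** (unknown norm). Take $\mathcal V=\mathrm{span}\{zg',g''\}$.

*Step 1.* Write the unconstrained maximum likelihood estimator as $\hat\beta=\hat\alpha\bar\gamma$, with $\hat\alpha=|\hat\beta|$. Compute also its leave-one-out directions $\bar\gamma_{-i}$.

*Step 2.* Fit the link $G$ at the points $\hat\alpha\bar\gamma_{-i}^Tx_i$.

*Step 3.* Let $\hat\gamma_3$ solve (3.1) with the link $z\mapsto G(\hat\alpha z)$.

## 4 Main results

For an estimator $\tilde\gamma$ with values in $S$, let $R(\tilde\gamma)=E|\tilde\gamma-\gamma|^2$. All the estimators above are rotation equivariant, so their risks do not depend on $\gamma$. Let
$$R^*=\inf_{\tilde\gamma}\sup_{\gamma\in S}R(\tilde\gamma)$$
be the exact minimax risk when the link and the norm are known. Define
$$D(\tilde\gamma)=n\{R(\tilde\gamma)-R^*\}/\tau .$$
Since $\tau$ is proportional to $1/n$, this expresses the excess risk in observations, in the spirit of the deficiency of Hodges and Lehmann (1970).

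Throughout, conditions C1–C3 of the Appendix hold. All bounds are uniform over $n$ and $p\ge2$ with $\kappa\le\kappa_0$, where $\kappa_0>0$ depends only on $g$ and $\mathcal V$. Put
$$\rho=\kappa+n^{-1/2},\qquad r=\kappa^{1/3}(1+\nu).$$

**Theorem 4.1.** *Let $\lambda$ be a rotation invariant statistic with $E|\lambda|^q\le C_q\rho^q$ for every $q\ge1$, and let $G=g+\lambda^T\phi$. Then*
$$D(\hat\gamma_G)=\frac nI\,E\|G-g_*\|^2+O\{r+p^{-1/2}(1+\nu)\}.$$
*If $\lambda$ is not random, the remainder is $O(r)$. For maximum likelihood,*
$$D(\hat\gamma)=\frac{\nu}{4I^3}\|Lg\|^2+O(r).\tag{4.1}$$

The coefficient in (4.1) is always positive, because $\langle z,Lg\rangle=-I$. For the fitted links, put
$$c_{\mathcal V}=E\{g'(Z)|\phi(Z)|^2\}/I .$$

**Theorem 4.2.** *We have*
$$D(\hat\gamma_1)=\frac{\nu}{4I^3}\|Lg+\Pi Lg\|^2+c_{\mathcal V}+O(r),$$
$$D(\hat\gamma_2)=\frac{\nu}{4I^3}\|Lg-\Pi Lg\|^2+c_{\mathcal V}+O(r).$$
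*The second formula remains true if Step 1 of Procedure 2 uses Procedure 1 in place of maximum likelihood.*

**Corollary 4.1.** *Suppose that $\Pi Lg\ne0$, and let*
$$\nu^*=4I^3c_{\mathcal V}/\|\Pi Lg\|^2 .$$
*For every $t\in(0,1)$ there are $\kappa_1,c>0$ such that, for $\kappa\le\kappa_1$ and every $\gamma$:*

1. *if $(p-1)^2\ge(1+t)\nu^*n$, then $R(\hat\gamma_2)\le(1-c\kappa^2)R(\hat\gamma)$;*
2. *if $(p-1)^2\le(1-t)\nu^*n$, then $R(\hat\gamma_2)>R(\hat\gamma)$;*
3. *in all cases, $R(\hat\gamma_1)>R(\hat\gamma)$.*

*If $Lg\in\mathcal V$, $p/n\to0$ and $p^2/n\to\infty$, then*
$$\frac{R(\hat\gamma_1)-R^*}{R(\hat\gamma)-R^*}\to4,\qquad \frac{R(\hat\gamma_2)-R^*}{R(\hat\gamma)-R^*}\to0 .\tag{4.2}$$

**Remark 4.1.** Suppose that $g\in\mathcal V$. Then fitting the link is least squares over $\mathcal V$, and the variant in the last sentence of Theorem 4.2 never uses $g$. Also $\Pi Lg\neq0$, because $\langle g,Lg\rangle=-\|g'\|^2$. Above the threshold, an estimator that knows only a linear space containing the link thus dominates the maximum likelihood estimator that knows the link and the norm.

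**Remark 4.2.** Take nested spaces satisfying C3 whose union is dense in Gaussian $L^2$. Along any sequence with $\sqrt n\ll p\ll n$, Theorem 4.2 and a diagonal argument give (4.2) when $K\to\infty$ slowly enough. The space therefore need not be tailored to $Lg$.

The last theorem compares Procedure 3 with the usual GLM fit. Let $I_2=E\{Z^2g'(Z)\}$.

**Theorem 4.3.** *With $\mathcal V=\mathrm{span}\{zg',g''\}$,*
$$D(\bar\gamma)=\frac{\nu}{4I^3}\Big\|Lg-\frac I{I_2}zg'\Big\|^2+\frac{\|zg'\|^2}{II_2}+O(r),\qquad D(\hat\gamma_3)=c_{\mathcal V}+O(r).$$
*The first term of $D(\bar\gamma)$ is at least $\nu/I$.*

**Remark 4.3.** In the normal linear model with unit error variance and $|\beta|=\alpha$, we have $g(z)=\alpha^2z$. Take $\mathcal V=\mathrm{span}\{z\}$. Procedure 1 is then ordinary least squares, and $\hat\gamma$ is least squares with the norm constrained. The leading terms of $D(\hat\gamma_1)$, $D(\hat\gamma)$ and $D(\hat\gamma_2)$ are $\nu/\alpha^2+1$, $\nu/(4\alpha^2)$ and $1$. The threshold is $p-1=2\alpha\sqrt n$.

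## 5 Further discussions

1. The gain is not superefficiency. Every estimator above has risk $\tau\{1+O(\kappa^{1/3})\}$. Above the threshold the relative gain has order $(p/n)^2$. It is small, but it does not vanish when $p/n$ tends to a small positive limit.

2. Zhu and Feng ask, in their Section 5, which extra estimation is best. Within the class of Theorem 4.1, and up to its remainder, the answer is the nonrandom link $g_*$. Noise in the fitted link only adds risk. Leave-one-out fitting helps through its systematic error, which finds $g_*$ without a formula for $\tau$.

3. The proof avoids a third-order expansion of each risk. It expresses the excess risk as a squared distance to the Bayes estimator, and expands that estimator about $\hat\gamma$. The general Laplace expansion of Katsevich (2024) requires $p^2\ll n$, which excludes the threshold, so we integrate by parts on the sphere instead. A related phenomenon is that Gaussian variational inference, which also averages the score, approximates the posterior mean better than the mode does (Katsevich and Rigollet 2024).

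4. The results cover normal, logistic and binomial regression with Gaussian predictors of known covariance. We make no claim for Poisson regression, noncanonical links, other designs, large $p/n$, or the local linear smoother used by Zhu and Feng.

## 6 Appendix

### 6.1 Conditions

Let $\mathcal F$ be the class of functions with bounded continuous derivatives of orders one, two and three.

**C1.** The observations follow (1.1), with $X\sim N(0,\mathrm{Id}_p)$ and $\beta=\gamma\in S$.

**C2.** The function $b$ is finite on $\mathbb R$ and does not depend on $n$ or $p$. The function $g'$ is positive and bounded, and $(1+|z|)g^{(k)}(z)$ is bounded for $2\le k\le5$.

**C3.** The space $\mathcal V\subset\mathcal F$ is fixed and has finite dimension $K\ge1$.

C2 holds for the normal family and for every nondegenerate family with finite support. It implies that $g,g'',zg'\in\mathcal F$.

### 6.2 Proofs

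We write $|\cdot|$ for Euclidean and operator norms, and take $\kappa_0$ as small as needed. Put
$$\omega=\kappa^{1/2}\rho,\qquad \ell=\log^2(1/\kappa),\qquad \delta=(\kappa\ell)^{1/2}.$$
Since $\kappa\ge1/n$, we have $\kappa\le\rho\le2\kappa^{1/2}$.

Write $A=O_*(a)$ if $(E|A|^q)^{1/q}\le C_{q,s}\kappa^{-s}a$ for all $q\ge1$ and $s>0$. Such bounds can be added, multiplied, averaged over $i$ and passed through conditional expectations. An event is *negligible* if its probability is $O(\kappa^q)$ for every $q$. Our estimators are bounded, so negligible events do not affect their expansions.

Let $P=P_\gamma$, $z_i=\gamma^Tx_i$, $\xi_i=Px_i$ and $\varepsilon_i=y_i-g(z_i)$. Then $E(\varepsilon_i^2|x_i)=g'(z_i)$ and
$$E(e^{t\varepsilon_i}|x_i)=e^{b(z_i+t)-b(z_i)-tg(z_i)}\le e^{Ct^2}.$$
Thus $\varepsilon_i$ and $y_i$ are sub-Gaussian. The $\xi_i$ are standard normal in $\gamma^\perp$ and independent of all the pairs $(y_j,z_j)$.

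Let $a_i=a(y_i,z_i)$ and $c_i=c(y_i,z_i)$ for fixed functions of polynomial growth. In every $L^q$,
$$\Big(\frac1n\sum a_i\xi_i\Big)^T\Big(\frac1n\sum c_i\xi_i\Big)=\kappa E(a_1c_1)+O(\sqrt d/n).\tag{A.1}$$
Indeed, given the pairs, the left side is a sum of $d$ independent products of centered normal variables with covariance $n^{-2}\sum a_ic_i$. Note that $\sqrt d/n=\kappa/\sqrt d\le\omega$.

For a function $f$ and a free argument $\beta\in\mathbb R^p$, define
$$F_f(\beta)=\frac1n\sum f(\beta^Tx_i)x_i,\qquad \Delta_f(\beta)=F_f(\beta)-EF_f(\beta),\qquad M_f=\frac1n\sum f(z_i)\xi_i .$$
Write $\Delta=\Delta_g$ and $\bar e=n^{-1}\sum\varepsilon_ix_i$. The vector $EF_f(\beta)=\{Ef'(\beta^TX)\}\beta$ is parallel to $\beta$. The matrix $\nabla\Delta(\beta)$ is symmetric, and
$$M_f=P\Delta_f(\gamma),\qquad \nabla\Delta(\beta)\beta=\Delta_{zg'}(\beta),\qquad T=I\gamma+\Delta(\gamma)+\bar e.\tag{A.2}$$

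We use two standard inequalities.

- If $E|W|^k\le k!\,vc^{k-2}/2$ for $k\ge2$, the mean of $n$ independent copies of $W$ is within $\sqrt{2vt/n}+ct/n$ of $EW$, except with probability $2e^{-t}$ (Bernstein's inequality; Boucheron, Lugosi and Massart 2013, Theorem 2.10).
- A standard Gaussian $k\times p$ matrix has norm at most $\sqrt k+\sqrt p+t$, except with probability $e^{-t^2/2}$ (Davidson and Szarek 2001).

**Lemma 6.1.** *There is an event $\Omega$, with $\Pr(\Omega^c)\le Ce^{-cd\ell}$, on which the following hold.*

(a) *$|n^{-1}\sum x_ix_i^T|+n^{-1}\sum y_i^2\le C$, $\ \max_i|x_i|^2\le Cn\delta^2$ and $|\bar e|\le C\delta$.*

(b) *For $f\in\{g,g'',zg',\phi_1,\dots,\phi_K\}$ and $|\beta|,|\beta'|\le2$,*
$$|\Delta_f(\beta)|+|\nabla\Delta_f(\beta)|\le C\delta,\qquad |\nabla\Delta_f(\beta)-\nabla\Delta_f(\beta')|\le C\delta(|\beta-\beta'|+\delta).$$

(c) *$|n^{-1}\sum\phi(\eta^Tx_i)\phi(\eta^Tx_i)^T-\mathrm{Id}|\le C\delta$ for all $\eta\in S$.*

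*Proof.* We apply Bernstein's inequality with $t=d\ell=n\delta^2$. This permits union bounds over $\exp\{Cp\log(1/\kappa)\}$ events. Norms of vectors and symmetric matrices are controlled on a $1/4$-net of unit vectors $v$.

In this way we find that $n^{-1}\sum x_i$, $\bar e$ and $n^{-1}\sum x_ix_i^T-\mathrm{Id}$ are $O(\delta)$, and that $n^{-1}\sum y_i^2\le C$. There are at most $(e/\kappa)^d$ sets $A$ of $d$ indices, so the Gaussian norm bound gives
$$\max_{\#A\le d}\Big|\frac1n\sum_{i\in A}x_ix_i^T\Big|\le C\delta^2.\tag{A.3}$$
This proves (a).

For (b), the variable $W=\{f'(\beta^TX)-f'(\beta'^TX)\}(v^TX)^2$ satisfies
$$E|W|^k\le C^kE\big[\{(\beta-\beta')^TX\}^2(v^TX)^{2k}\big]\le C_1^kk!\,|\beta-\beta'|^2,$$
because $f'$ is bounded and Lipschitz. Hence the second bound in (b) holds for $\beta,\beta'$ in a $\kappa^2$-net of the ball.

To pass from the net to the ball, let $|\beta-\beta'|\le\kappa^2$. By (a), at most $Cn\kappa^2\le d$ indices have $|(\beta-\beta')^Tx_i|>\kappa$. They contribute $O(\delta^2)$ to $\nabla F_f(\beta)-\nabla F_f(\beta')$, by (A.3). The other indices contribute $O(\kappa)$, and the expectation changes by $O(\kappa^2)$. This proves the second bound. The first follows from it, since
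$$\Delta_f(0)=f(0)\,n^{-1}\sum x_i,\qquad \nabla\Delta_f(0)=f'(0)\Big(n^{-1}\sum x_ix_i^T-\mathrm{Id}\Big).$$

For (c), apply Bernstein's inequality to each entry on a $\kappa^2$-net of $S$. By (a) and the Cauchy–Schwarz inequality, the entries are $C$-Lipschitz in $\eta$. ∎

We have $\Pr(\Omega^c)=O\{(\kappa/p)^q\}$ for every $q$. A bound on $\Omega$ therefore gives the corresponding $O_*$ bound for any variable whose $L^q$ norms grow at most polynomially in $p$. We use this without further comment. By (b), for the functions listed there and $\eta\in S$,
$$P_\eta\Delta_f(\beta)=M_f+O(\delta^2)\quad\text{on }\Omega,\text{ if }|\eta-\gamma|+|\beta-\gamma|=O(\delta).\tag{A.4}$$

Let $U(\eta)=P_\eta\{T-\Delta(\eta)\}$. This is the gradient on $S$ of the log-likelihood divided by $n$.

**Lemma 6.2.** *On $\Omega$ the following hold.*

(a) *If $w:S\to\mathbb R^p$ has supremum norm and Lipschitz constant $O(\delta)$, then $U(\eta)=P_\eta w(\eta)$ has exactly one solution with $\eta^TT>0$. For $w=0$ the solution is $\hat\gamma$.*

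(b) *If $\eta\in S$, $\eta^TT>0$ and $U(\eta)=P_\eta w$ for a vector $w=O(\delta)$, then*
$$\eta-\hat\gamma=-I^{-1}Pw+O(\delta|w|).$$

*Proof.* Let $N(v)=v/|v|$. By (A.2), the vector $v=T-\Delta(\eta)-w$ lies in a ball of radius $O(\delta)$ about $I\gamma$. On that ball $\nabla N=I^{-1}P+O(\delta)$. The equation says that $\eta=\pm N(v)$, and $\eta^TT>0$ selects the plus sign. The map $\eta\mapsto N\{T-\Delta(\eta)-w(\eta)\}$ is a contraction of $S$, which gives existence and uniqueness.

The log-likelihood divided by $n$ has gradient $IP_\eta\gamma+O(\delta)$. It therefore equals $I\gamma^T\eta+O(\delta)$ up to a constant. Its maximizer is thus the critical point with $\eta^TT>0$, which proves (a).

For (b), subtract the two fixed point equations:
$$\eta-\hat\gamma=-\{I^{-1}P+O(\delta)\}\{w+\Delta(\eta)-\Delta(\hat\gamma)\}.$$
Since $\Delta$ is $O(\delta)$-Lipschitz, $|\eta-\hat\gamma|\le C|w|$, and the claim follows. ∎

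From now on, $u=\gamma-\hat\gamma$ and $U=U(\gamma)=n^{-1}\sum\varepsilon_i\xi_i$. Lemma 6.2(b) with $\eta=\gamma$ and $w=\bar e$, together with (A.1), gives
$$u=-U/I+O(\delta^2)=O(\delta)\ \text{ on }\Omega,\qquad |u|^2=\tau+O_*(\omega).\tag{A.5}$$

The next lemma is the source of the opposite signs in Theorem 4.2. Its first part is a leave-one-out argument of the kind used by El Karoui et al. (2013).

**Lemma 6.3.** *Let $\hat z_i=\hat\gamma^Tx_i$. Uniformly in $i$, both $\hat z_i-z_i$ and $\tilde z_i-z_i$ are $O_*(\kappa^{1/2})$. For fixed $h\in\mathcal F$ and $f(y,z)=\{y-g(z)\}h(z)$,*
$$\frac1n\sum f(y_i,\hat z_i)=\frac1n\sum\varepsilon_ih(z_i)-\frac\tau2\langle h,Lg\rangle+O_*(\omega),$$
$$\frac1n\sum f(y_i,\tilde z_i)=\frac1n\sum\varepsilon_ih(z_i)+\frac\tau2\langle h,Lg\rangle+O_*(\omega).$$

*Proof.* By (A.5) for the reduced sample, $\hat\gamma_{-i}-\gamma=O_*(\kappa^{1/2})$. This vector is independent of $x_i$, so $\tilde z_i-z_i=O_*(\kappa^{1/2})$.

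Work on $\Omega$ and its counterpart for the reduced sample. Lemma 6.2(b) applies to $\eta=\hat\gamma_{-i}$ with $w=n^{-1}\{y_i-g(\tilde z_i)\}x_i$, which is $O(\delta)$ by Lemma 6.1(a). Multiplying its conclusion by $x_i^T$ gives
$$\tilde z_i-\hat z_i=-\frac{|\xi_i|^2+O(\delta|x_i|^2)}{nI}\{y_i-g(\tilde z_i)\}=-\tau\varepsilon_i+O_*(\omega).\tag{A.6}$$
This proves the first assertion.

Now expand $f(y_i,\hat z_i)$ in $\hat z_i-z_i=-u^Tx_i$. Primes denote derivatives in $z$, and a subscript $i$ denotes evaluation at $(y_i,z_i)$. The first three derivatives are bounded by $C(1+|y|+|z|)$, so the cubic remainder is $O_*(\kappa^{3/2})$.

Since $\gamma^Tu=|u|^2/2$, (A.1) and (A.5) show that the linear term is
$$-\Big(\frac1n\sum f_i'\xi_i\Big)^Tu-\frac{|u|^2}{2n}\sum f_i'z_i=\tau E(f_1'\varepsilon_1)-\frac\tau2E(z_1f_1')+O_*(\omega).$$

For the quadratic term, put $a_i=f_i''1\{|f_i''|\le\ell\}$. Sub-Gaussian tails give $f_i''-a_i=O_*(\kappa)$. Bernstein's inequality on a net gives
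$$\frac1n\sum a_ix_ix_i^T=E(a_1)P+E(a_1z_1^2)\gamma\gamma^T+O_*(\kappa^{1/2}).$$
Hence $(2n)^{-1}\sum f_i''(u^Tx_i)^2=\frac\tau2Ef_1''+O_*(\omega)$.

Finally, $f'=(y-g)h'-g'h$ and $f''=(y-g)h''-2g'h'-g''h$. Therefore
$$E(f_1'\varepsilon_1)=\langle g',h'\rangle=-\langle h,Lg\rangle,\qquad E(f_1''-z_1f_1')=\langle h,Lg\rangle .$$
This proves the first expansion. By (A.6), passing from $\hat z_i$ to $\tilde z_i$ adds $-\tau E(f_1'\varepsilon_1)+O_*(\omega)$, which proves the second. ∎

Let $E_\pi$ denote posterior expectation under the uniform prior on $S$. Put $m=E_\pi\gamma$ and $\gamma^*=m/|m|$, with the default value of Section 3 if $m=0$.

**Lemma 6.4.** *We have $|m|=1+O_*(\kappa)$ and*
$$\gamma^*-\hat\gamma=-\frac{\tau}{2I}M_{Lg}+O_*(\kappa\rho).$$

*Proof.* By equivariance, we may prove this with $\gamma$ drawn from the prior. Let $e_1,\dots,e_d$ be an orthonormal basis of $\gamma^\perp$. For a vector field $v$, the divergence of $Pv$ on $S$ is $\sum_je_j^T\partial_{e_j}v-d\,\gamma^Tv$. The log posterior density has gradient $nU$. Hence, for any continuously differentiable matrix function $B$ of $\gamma$, possibly depending on the data, the divergence theorem gives
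$$E_\pi(BU)=\kappa E_\pi(B\gamma)-\frac1nE_\pi\sum_{j=1}^d(\partial_{e_j}B)e_j.\tag{A.7}$$
In particular, $E_\pi U=\kappa m$.

*Step 1: an equation for $m$.* Put $\hat P=P_{\hat\gamma}$, $W=\Delta(\gamma)-\Delta(\hat\gamma)$ and
$$\hat I=\hat\gamma^T\{T-\Delta(\hat\gamma)\}=I+O_*(\kappa^{1/2}).$$
On $\Omega$ we have $T-\Delta(\hat\gamma)=\hat I\hat\gamma$. Thus $U=P(\hat I\hat\gamma-W)$, and
$$\hat PU=-\hat PW-\{\hat I(1-|u|^2/2)-\gamma^TW\}\hat P\gamma .$$
By Lemma 6.1(b), (A.2) and (A.5),
$$\gamma^TW=\Delta_{zg'}(\gamma)^Tu+O_*(\kappa^{3/2})=-M_{zg'}^TU/I+O_*(\kappa^{3/2}).$$
This is $O_*(\omega)$ by (A.1), since $E\{z_1g'(z_1)\varepsilon_1\}=0$. Using $|\hat P\gamma|\le|u|$ and (A.5), and taking posterior expectations, we obtain
$$\{\kappa+\hat I(1-\tau/2)\}\hat Pm=-\hat PE_\pi W+O_*(\kappa\rho).\tag{A.8}$$

*Step 2: the linear part of $W$.* Write $W=\nabla\Delta(\hat\gamma)u+Bu$, where
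$$B=\int_0^1\{\nabla\Delta(\beta_t)-\nabla\Delta(\hat\gamma)\}\,dt,\qquad \beta_t=\hat\gamma+tu .$$
Since $u=\hat P\gamma-|u|^2\hat\gamma/2$, (A.2) and (A.5) give
$$\nabla\Delta(\hat\gamma)E_\pi u=\nabla\Delta(\hat\gamma)\hat Pm-\frac\tau2\Delta_{zg'}(\hat\gamma)+O_*(\kappa\rho).\tag{A.9}$$

*Step 3: the nonlinear part.* Lemma 6.1(b) gives $B=O_*(\kappa)$, so $Bu=-BU/I+O_*(\kappa^2)$. By (A.7),
$$E_\pi(Bu)=\frac1{nI}E_\pi\sum_j(\partial_{e_j}B)e_j+O_*(\kappa^2).$$
Put $\chi_i=(|\xi_i|^2-d)/\sqrt d$. Each moment of $\chi_i$ is bounded uniformly in $d$. Let $H(\beta)$ be $n^{-1}\sum g''(\beta^Tx_i)\chi_ix_i$ minus its expectation at fixed $\beta$ and $\gamma$. Differentiating $B$ and using $\sum_j(e_j^Tx_i)^2=|\xi_i|^2$, we get
$$\sum_j(\partial_{e_j}B)e_j=\int_0^1t\,\{d\,\Delta_{g''}(\beta_t)+\sqrt d\,H(\beta_t)\}\,dt .$$

The vector $H(\gamma)$ is an average of $n$ independent centered vectors with $L^q$ norms $O(\sqrt p)$. By the Marcinkiewicz–Zygmund inequality it is $O_*(\kappa^{1/2})$. On $\Omega$, we have $|n^{-1}\sum a_ix_i|^2\le Cn^{-1}\sum a_i^2$ for any numbers $a_i$. Since $g''$ is Lipschitz, this and Lemma 6.3 give
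$$\sup_t|H(\beta_t)-H(\gamma)|^2\le \frac Cn\sum(u^Tx_i)^2\chi_i^2+C|u|^2=O_*(\kappa).$$
The contribution of $H$ to $E_\pi(Bu)$ is therefore $O_*(\sqrt{d\kappa}/n)=O_*(\kappa n^{-1/2})$. Also $\Delta_{g''}(\beta_t)=\Delta_{g''}(\hat\gamma)+O_*(\kappa)$, uniformly in $t$. Hence
$$E_\pi(Bu)=\frac\tau2\Delta_{g''}(\hat\gamma)+O_*(\kappa\rho).\tag{A.10}$$

*Step 4: conclusion.* Combining (A.8)–(A.10) with (A.4),
$$I\hat Pm=A\hat Pm-\frac\tau2M_{Lg}+O_*(\kappa\rho)$$
for a matrix $A=O_*(\kappa^{1/2})$. The last two terms are $O_*(\kappa^{3/2})$. Starting from $|\hat Pm|\le1$ and substituting three times gives $\hat Pm=O_*(\kappa^{3/2})$. So $A\hat Pm$ can be absorbed in the remainder. Both claims now follow from $m=(1-E_\pi|u|^2/2)\hat\gamma+\hat Pm$. ∎

**Lemma 6.5.** *Let $\psi$ be a linear combination of $\phi_1,\dots,\phi_K,zg'$ whose random coefficients are $O(\rho)$ in every $L^q$. Suppose that an equivariant estimator satisfies*
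$$\tilde\gamma-\hat\gamma=-I^{-1}M_\psi+O_*(\kappa\rho).\tag{A.11}$$
*Then*
$$D(\tilde\gamma)=\frac nIE\Big\|\psi-\frac\tau2Lg\Big\|^2+O\{r+p^{-1/2}(1+\nu)\}.$$
*If the coefficients depend only on the pairs $(y_i,z_i)$, the remainder is $O(r)$.*

*Proof.* The Bayes risk of any estimator with values in $S$ is $2-2E(\tilde\gamma^Tm)$, which is minimized by $\gamma^*$. Being equivariant, $\gamma^*$ has constant risk, so it is minimax. Thus
$$R(\tilde\gamma)-R^*=E\{|m|\,|\tilde\gamma-\gamma^*|^2\}.$$
Put $h=\psi-\frac\tau2Lg$. By Lemma 6.4, $\tilde\gamma-\gamma^*=-M_h/I+O_*(\kappa\rho)$, where $M_h=O_*(\omega)$. It follows that
$$R(\tilde\gamma)-R^*=I^{-2}E|M_h|^2+O(\kappa^{4/3}\rho^2).$$
Applying (A.1) to each pair of fixed functions in $h$ gives
$$E|M_h|^2=\kappa E\|h\|^2+O(\kappa\rho^2d^{-1/2}).$$
If the coefficients depend only on the pairs, conditioning on the pairs gives instead
$$E|M_h|^2=\kappa E\Big\{\frac1n\sum h(z_i)^2\Big\}=\kappa E\|h\|^2+O(\kappa\rho^2n^{-1/2}).$$
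Multiply by $n/\tau$ and use $n\rho^2\le2(1+\nu)$. ∎

*Proof of Theorem 4.1.* Equation (3.1) is $U(\eta)=P_\eta w(\eta)$ with $w=\sum_k\lambda_k\Delta_{\phi_k}$. On $\Omega\cap\{|\lambda|\le1\}$, whose complement is negligible, Lemma 6.2 and (A.4) give
$$\hat\gamma_G-\hat\gamma=-I^{-1}M_{\lambda^T\phi}+O(\delta^2|\lambda|).\tag{A.12}$$
Apply Lemma 6.5 with $\psi=\lambda^T\phi$. For (4.1), apply it with $\psi=0$. ∎

*Proof of Theorem 4.2.* Put $\zeta=n^{-1}\sum\varepsilon_i\phi(z_i)$ and $\mu=\langle\phi,Lg\rangle$. Then $\zeta$ is $O(n^{-1/2})$ in every $L^q$, and
$$E\zeta=0,\qquad E|\zeta|^2=Ic_{\mathcal V}/n,\qquad \mu^T\phi=\Pi Lg .$$
By Lemmas 6.1(c) and 6.3, the Gram matrices of $\phi$ at the $\hat z_i$ and at the $\tilde z_i$ are $\mathrm{Id}+O_*(\kappa^{1/2})$. Their inverses are bounded off a negligible event. Off that event, Lemma 6.3 gives
$$\hat\lambda(\hat\gamma)=\zeta-\frac\tau2\mu+O_*(\omega),\qquad \tilde\lambda=\zeta+\frac\tau2\mu+O_*(\omega),\tag{A.13}$$
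where $\tilde\lambda$ is the coefficient fitted in Procedure 2.

On $\Omega$, the map $\hat\lambda(\cdot)$ is bounded and $C$-Lipschitz on $S$. This follows from Lemma 6.1(a), (c) and the Cauchy–Schwarz inequality. Lemma 6.2 therefore applies to $w(\eta)=\sum_k\hat\lambda_k(\eta)\Delta_{\phi_k}(\eta)$, and
$$|\hat\gamma_1-\hat\gamma|\le C\delta|\hat\lambda(\hat\gamma_1)|\le C\delta\{|\hat\lambda(\hat\gamma)|+|\hat\gamma_1-\hat\gamma|\}.$$
So $\hat\gamma_1-\hat\gamma$ and $\hat\lambda(\hat\gamma_1)-\hat\lambda(\hat\gamma)$ are $O_*(\omega)$.

By (A.12), both estimators satisfy (A.11) with $\psi=\zeta^T\phi\mp\frac\tau2\Pi Lg$, where the upper sign is for Procedure 1. These coefficients depend only on the pairs, and
$$E\Big\|\psi-\frac\tau2Lg\Big\|^2=\frac{Ic_{\mathcal V}}n+\frac{\tau^2}4\|Lg\pm\Pi Lg\|^2 .$$
Since $n\tau^2=\nu/I^2$, Lemma 6.5 gives both formulas.

Finally, suppose that Procedure 2 starts from an estimator within $O_*(\omega)$ of maximum likelihood, as $\hat\gamma_1$ is. The difference between their leave-one-out versions is independent of $x_i$. Each $\tilde z_i$ then changes by $O_*(\omega)$, and (A.13) is unaffected. ∎

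*Proof of Corollary 4.1.* By (4.1), Theorem 4.2 and orthogonality,
$$D(\hat\gamma_2)-D(\hat\gamma)=c_{\mathcal V}(1-\nu/\nu^*)+O(r),$$
$$D(\hat\gamma_1)-D(\hat\gamma)=c_{\mathcal V}(1+3\nu/\nu^*)+O(r).$$
In each of the three cases, the main term is at least a constant times $1+\nu$ in absolute value. It therefore dominates $r$ for small $\kappa$. For the factor in part 1, note that $\nu/n=\kappa^2$, and that $R(\hat\gamma)=\tau\{1+O(\kappa^{1/3})\}$ by (A.5) and $E|U|^2=\kappa I$. The limits (4.2) follow on putting $\Pi Lg=Lg$. ∎

*Proof of Theorem 4.3.* On $\Omega$, the log-likelihood divided by $n$ has Hessian $-\nabla F_g(\beta)\le-c\,\mathrm{Id}$ for $|\beta|\le2$. Its gradient at $\gamma$ is $\bar e$. By concavity, $\hat\beta$ exists, is unique and equals $\gamma+O(\delta)$.

Put $a=\hat\alpha-1$. For $\eta\in S$ within $O(\delta)$ of $\gamma$, (A.2) gives
$$\Delta(\hat\alpha\eta)-\Delta(\eta)=\int_1^{\hat\alpha}\Delta_{zg'}(s\eta)\,\frac{ds}s=a\{\Delta_{zg'}(\gamma)+O(\delta^2)\}.\tag{A.14}$$
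The tangential part of the likelihood equation $T=F_g(\hat\beta)$ is $U(\bar\gamma)=P_{\bar\gamma}\{\Delta(\hat\alpha\bar\gamma)-\Delta(\bar\gamma)\}$. By Lemma 6.2(b),
$$\bar\gamma-\hat\gamma=-aI^{-1}M_{zg'}+O(\delta^2|a|)=O(\delta|a|).\tag{A.15}$$

The radial part gives $\bar\gamma^T\{T-F_g(\bar\gamma)\}=a\{I_2+O(\delta)\}$. Its left side is $C$-Lipschitz in $\bar\gamma$, so by (A.15) we may replace $\bar\gamma$ there by $\hat\gamma$. Lemma 6.3 with $h(z)=z$ then yields
$$a=a_0+O_*(\omega),\qquad a_0=\frac1{I_2}\Big(\frac1n\sum\varepsilon_iz_i+\frac{\tau I}2\Big),$$
where we set $a=0$ off $\Omega$. Thus $\bar\gamma$ satisfies (A.11) with $\psi=a_0zg'$. The variable $a_0$ has mean $\tau I/(2I_2)$ and variance $1/(nI_2)$, so Lemma 6.5 gives the formula for $D(\bar\gamma)$. The lower bound on its first term follows from $\langle z,Lg-(I/I_2)zg'\rangle=-2I$.

For Procedure 3, (A.15) shows that $\bar\gamma-\hat\gamma=O_*(\omega)$. As in the proof of Theorem 4.2, it follows that
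$$\hat\alpha\bar\gamma_{-i}^Tx_i=\tilde z_i+az_i+O_*(\omega).$$
In the notation of Lemma 6.3, $E(z_1f_1')=-\langle h,zg'\rangle$. A first-order Taylor expansion therefore shows that, off a negligible event, the fitted coefficient is
$$\lambda=\zeta+\frac\tau2\mu-a\langle\phi,zg'\rangle+O_*(\omega).$$
The equation in Step 3 is $U(\eta)=P_\eta w(\eta)$ with
$$w(\eta)=\Delta(\hat\alpha\eta)-\Delta(\eta)+\sum_k\lambda_k\Delta_{\phi_k}(\hat\alpha\eta).$$
Lemma 6.2, (A.4) and (A.14) give
$$\hat\gamma_3-\hat\gamma=-I^{-1}M_{azg'+\lambda^T\phi}+O_*(\kappa\rho).$$
Since $zg'\in\mathcal V$, the terms in $a$ cancel. Since also $Lg\in\mathcal V$, (A.11) holds with $\psi=\zeta^T\phi+\frac\tau2Lg$. Lemma 6.5 gives $D(\hat\gamma_3)=c_{\mathcal V}+O(r)$. ∎
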